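# A short proof of the robust ε-optimality theorem for multi-objective fractional programming problems under data uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Manesh, Saraj, Alizadeh and Momeni obtained necessary ε-KKT conditions for robust weakly ε-efficient solutions of an uncertain multi-objective fractional program. Their theorem assumes convex-concave numerators, concave-convex denominators, convex constraints, compact convex uncertainty sets, non-negative Dinkelbach parameters and a closed convex characteristic cone. We prove it under the same hypotheses by applying one elementary lemma on affine functions twice. The lemma is proved by a single separation in $\mathbb R^{n+1}$. No theorem of the alternative, minimax theorem, or calculus rule for conjugates or ε-subdifferentials is invoked. Their sufficiency and ε-saddle point theorems then take a few lines each.

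**Keywords:** multi-objective fractional programming; robust optimization; robust weakly ε-efficient solution; ε-optimality theorem; affine minorant

**Mathematics Subject Classification:** 90C17, 90C29, 90C32

## 1. Introduction

A multi-objective fractional program asks for several ratios to be minimized at once. When its data are known only to lie in given sets, robust optimization [1] judges each ratio by its worst case and enforces the constraints in every scenario. Exact solutions may be out of reach, so multiplier rules for approximate solutions are of interest.

Jeyakumar and Li [9] showed that robust strong duality is governed by the closedness and convexity of a characteristic cone. Under conditions of this type, Lee and Lee proved ε-optimality theorems for robust convex [11] and fractional [12] programs, and Sun et al. [16] treated convex multi-objective programs. Semi-infinite fractional problems were studied by Zeng et al. [17] and, in the multi-objective case, by Moustaid and Dali [14]. The main result of Manesh et al. [13, Theorem 3.6] allows uncertainty in all numerators, denominators and constraints of a multi-objective fractional program.

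The proof in [13] passes to the parametric problem of Dinkelbach [5] and then combines:

- the generalized Gordan theorem;
- a robust Farkas lemma from [11];
- formulas for the conjugate epigraphs of a sum and of a supremum;
- the closedness and convexity of two unions of such epigraphs;
- the description of conjugate epigraphs by ε-subdifferentials [8];
- implicitly, the ε-subdifferential sum rule [7].

The recent derivation of the convex Farkas lemma by Dinh, Goberna and Volle [3] also rests on the sum and supremum formulas. In [4], the same authors obtain Farkas lemmas by direct separation, for linear operator constraints and with the closedness of a set involving the objective as a hypothesis.

This paper replaces the whole list by Lemma 2.1, which is proved in full. The point is to state the lemma for sets of affine functions, so that it applies to the characteristic cone as it stands and to one set collecting all objectives, weights and scenarios. The first application yields the weights, scenarios and multipliers together. The second yields all the ε-subgradients together. The hypotheses are those of [13], recalled in Section 3.

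The contribution is this shorter route, and its ingredients have precedents. Representing a convex function by its affine minorants is Minkowski duality [10]. As a statement, Lemma 2.1 is a form of Fenchel duality, whose link with closed sums of epigraphs appears in [2]. The weighted mean in Step 1 below is the device used in [9] for the characteristic cone, and it verifies concavelikeness in the sense of Fan [6].

Section 2 contains the lemma. Section 3 proves the necessary conditions and a converse. Section 4 treats ε-saddle points, and Section 5 concludes.

## 2. Preliminaries

For $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ finite at $\bar x$ and $\eta\ge0$, put
$$\partial_\eta\varphi(\bar x)=\{\xi\in\mathbb R^n:\varphi(x)\ge\varphi(\bar x)+\langle\xi,x-\bar x\rangle-\eta\ \text{ for all }x\in\mathbb R^n\}.$$
The indicator function $\delta_C$ is $0$ on $C$ and $+\infty$ elsewhere, and $N_C^\eta(\bar x)=\partial_\eta\delta_C(\bar x)$ for $\bar x\in C$.

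We identify $(\xi,c)\in\mathbb R^{n+1}$ with the affine function $x\mapsto\langle\xi,x\rangle-c$. Boundedness and convergence of affine functions then coincide with their pointwise versions. By the definition of the conjugate $\varphi^*$,
$$\operatorname{epi}\varphi^*=M(\varphi):=\{a\text{ affine}:a\le\varphi\text{ on }\mathbb R^n\}.$$
For a closed convex cone $C$ with negative polar cone $C^*$, we have $M(\delta_C)=C^*\times\mathbb R_+$.

Call a set $A$ of affine functions *admissible* if it is nonempty, closed and convex, and $a-t\in A$ whenever $a\in A$ and $t\ge 0$. Its *envelope* is the function $x\mapsto\sup_{a\in A}a(x)$.

Only two textbook facts are used.

**(S)** If a nonempty closed convex set $S\subseteq\mathbb R^{n+1}$ does not contain $0$, then $\sup_S\ell<0$ for some linear functional $\ell$ [15, Corollary 11.4.2].

**(E)** If $\varphi$ is a finite convex function on $\mathbb R^n$, or the indicator of a nonempty closed convex set, then $\varphi$ is the supremum of its affine minorants [15, Corollary 10.1.1 and Theorem 12.1]. Thus $M(\varphi)$ is admissible with envelope $\varphi$.

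**Lemma 2.1.** *Let $A_0,\dots,A_k$ be admissible sets with envelopes $\varphi_0,\dots,\varphi_k$. Suppose that $\varphi_0$ is finite at some point $z$ and that $\varphi_1,\dots,\varphi_k$ are finite everywhere. If $\varphi_0+\dots+\varphi_k\ge0$ on $\mathbb R^n$, then $0\in A_0+\dots+A_k$.*

*Proof.* The set $S=A_0+\dots+A_k$ is convex and has envelope $\varphi=\varphi_0+\dots+\varphi_k$.

To see that $S$ is closed, let $a_0^\nu+\dots+a_k^\nu$ converge, with $a_s^\nu\in A_s$. The numbers $a_s^\nu(z)$ are bounded above by $\varphi_s(z)$ and their sum converges, so they are bounded. For $s\ge1$ and every $x$,
$$2a_s^\nu(z)-\varphi_s(2z-x)\le a_s^\nu(x)\le\varphi_s(x).$$
Hence $(a_s^\nu)$ is bounded for $s\ge1$, and by subtraction for $s=0$ too. Passing to convergent subsequences shows that the limit lies in $S$.

Suppose that $0\notin S$. By (S) and scaling, some linear functional satisfies $\ell\le-\varphi(z)-1$ on $S$. Since $S$ is stable under subtracting positive constants, $\ell(1)\ge0$. Put $\tau=1+\ell(1)>0$. The linear functional
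$$a\mapsto\frac{a(z)+\ell(a)}{\tau}$$
sends the constant $1$ to $1$. It is therefore evaluation at a point $y$, whose coordinates are its values on the coordinate functions. Thus $a(y)\le-1/\tau$ for all $a\in S$, contradicting $\varphi(y)\ge0$. □

## 3. ε-optimality theorems

Consider the problem
$$\text{(UMFP)}\qquad\min\Big(\frac{f_1(x,u_1)}{g_1(x,v_1)},\dots,\frac{f_l(x,u_l)}{g_l(x,v_l)}\Big)\quad\text{s.t.}\quad h_j(x,w_j)\le0,\ \ j=1,\dots,m,\quad x\in C.$$
Here $C\subseteq\mathbb R^n$ is a closed convex cone. The parameters $u_i,v_i,w_j$ range over nonempty compact convex sets $\mathcal U_i,\mathcal V_i,\mathcal W_j$ in Euclidean spaces, with products $\mathcal U,\mathcal V,\mathcal W$. The robust feasible set is
$$F=\{x\in C:h_j(x,w_j)\le0\text{ for all }j\text{ and all }w_j\in\mathcal W_j\}.$$

The following assumptions are in force from now on.

- The functions $f_i,g_i,h_j$ are real-valued and continuous for $x\in\mathbb R^n$ and parameters in the uncertainty sets.
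- The functions $f_i$ and $-g_i$ are convex in $x$ and concave in the parameter, and $h_j$ is convex in $x$.
- For $x\in F$ and all parameters, $f_i\ge0$ and $g_i>0$.

Write $\hat f_i(x)=\max_{u_i\in\mathcal U_i}f_i(x,u_i)$ and $\check g_i(x)=\min_{v_i\in\mathcal V_i}g_i(x,v_i)$. Given $\bar x\in F$ and $\varepsilon\in\mathbb R^l_+$, the Dinkelbach parameters are
$$\bar r_i=\max_{(u_i,v_i)\in\mathcal U_i\times\mathcal V_i}\frac{f_i(\bar x,u_i)}{g_i(\bar x,v_i)}-\varepsilon_i=\frac{\hat f_i(\bar x)}{\check g_i(\bar x)}-\varepsilon_i .$$

**Definition 3.1.** *The point $\bar x\in F$ is a robust weakly ε-efficient solution of UMFP if no $x\in F$ satisfies $\hat f_i(x)/\check g_i(x)<\bar r_i$ for all $i$.*

Let $\Delta^l$ be the unit simplex in $\mathbb R^l$ and let $\Theta=\Delta^l\times\mathcal U\times\mathcal V$. For $\theta=(\mu,u,v)\in\Theta$, put
$$\psi_\theta(x)=\sum_{i=1}^l\mu_i\big[f_i(x,u_i)-\bar r_ig_i(x,v_i)\big],\qquad \psi(x)=\max_{\theta\in\Theta}\psi_\theta(x).$$
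When all $\bar r_i\ge0$, we have $\psi=\max_i(\hat f_i-\bar r_i\check g_i)$, and the definitions give
$$\bar x\text{ is robust weakly ε-efficient}\iff\psi\ge0\text{ on }F,\tag{a}$$
$$\psi_\theta(\bar x)\le\sum_{i=1}^l\mu_i\varepsilon_i\check g_i(\bar x)\quad\text{for all }\theta\in\Theta.\tag{b}$$

The characteristic cone is
$$K=\bigcup_{\lambda\in\mathbb R^m_+,\ w\in\mathcal W}\operatorname{epi}\Big(\sum_{j=1}^m\lambda_jh_j(\cdot,w_j)\Big)^*+C^*\times\mathbb R_+ .$$
For a choice of $\bar\theta=(\bar\mu,\bar u,\bar v)\in\Theta$ and $(\bar\lambda,\bar w)\in\mathbb R^m_+\times\mathcal W$, we abbreviate
$$\bar L=\psi_{\bar\theta}+\sum_{j=1}^m\bar\lambda_jh_j(\cdot,\bar w_j),\qquad\varepsilon^*=\sum_{i=1}^l\bar\mu_i\varepsilon_i\check g_i(\bar x).$$

The next statement is [13, Theorem 3.6], with its last sentence added. Two misprints are corrected: the missing "epi" in the definition of $K$, and the index of $\gamma$ in (3.3).

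**Theorem 3.2.** *Let $\bar x\in F$ be a robust weakly ε-efficient solution of UMFP with $\bar r_i\ge0$ for all $i$, and let $K$ be closed and convex. Then there are $(\bar\mu,\bar u,\bar v)\in\Theta$, $(\bar\lambda,\bar w)\in\mathbb R^m_+\times\mathcal W$ and $(\alpha,\beta,\gamma)\in\mathbb R^l_+\times\mathbb R^l_+\times\mathbb R^{m+1}_+$ such that*
$$0\in\sum_{i=1}^l\Big[\partial_{\alpha_i}\big(\bar\mu_if_i(\cdot,\bar u_i)\big)(\bar x)+\partial_{\beta_i}\big(-\bar r_i\bar\mu_ig_i(\cdot,\bar v_i)\big)(\bar x)\Big]+\sum_{j=1}^m\partial_{\gamma_j}\big(\bar\lambda_jh_j(\cdot,\bar w_j)\big)(\bar x)+N_C^{\gamma_{m+1}}(\bar x),\tag{3.1}$$
$$\hat f_i(\bar x)-\bar r_i\check g_i(\bar x)=\varepsilon_i\check g_i(\bar x),\qquad i=1,\dots,l,\tag{3.2}$$
$$E:=\sum_{i=1}^l(\alpha_i+\beta_i)+\sum_{j=1}^{m+1}\gamma_j\ \le\ \varepsilon^*+\sum_{j=1}^m\bar\lambda_jh_j(\bar x,\bar w_j).\tag{3.3}$$
*Moreover, $\bar L\ge0$ on $C$ and $E=\bar L(\bar x)$.*

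*Proof.* Equation (3.2) is the definition of $\bar r_i$.

*Step 1: weights, scenarios and multipliers.* Let $A=\bigcup_{\theta\in\Theta}M(\psi_\theta)$. Each $\psi_\theta$ is finite and convex, so by (E) the envelope of $A$ is the finite function $\psi$. The set $A$ is closed, because $\Theta$ is compact and $\psi_\theta(x)$ is continuous in $\theta$.

It is also convex. Given $\theta,\theta'\in\Theta$ and $t\in[0,1]$, put $\mu''=t\mu+(1-t)\mu'$. Let $(u_i'',v_i'')$ be the weighted mean of $(u_i,v_i)$ and $(u_i',v_i')$ with weights $t\mu_i$ and $(1-t)\mu_i'$, or any point of $\mathcal U_i\times\mathcal V_i$ if both weights vanish. Concavity in the parameters gives
$$t\psi_\theta+(1-t)\psi_{\theta'}\le\psi_{\theta''},$$
so $tM(\psi_\theta)+(1-t)M(\psi_{\theta'})\subseteq A$. Thus $A$ is admissible.

The set $K$ is admissible by hypothesis. By (E), its envelope is
$$\sup_{\lambda\in\mathbb R^m_+,\ w\in\mathcal W}\ \sum_{j=1}^m\lambda_jh_j(\cdot,w_j)+\delta_C=\delta_F,$$
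which is finite at $\bar x$. Since $\delta_F+\psi\ge0$ by (a), Lemma 2.1 gives $a\in A$ with $-a\in K$. Hence, for some $\bar\theta,\bar\lambda,\bar w$,
$$a\le\psi_{\bar\theta},\qquad-a\le\sum_{j=1}^m\bar\lambda_jh_j(\cdot,\bar w_j)+\delta_C .$$
Adding these inequalities yields $\bar L+\delta_C\ge0$.

*Step 2: ε-subgradients.* Let $\varphi_0=\delta_C$, and let $\varphi_1,\dots,\varphi_{2l+m}$ be the finite convex summands of $\bar L$, namely
$$\bar\mu_if_i(\cdot,\bar u_i),\qquad-\bar r_i\bar\mu_ig_i(\cdot,\bar v_i),\qquad\bar\lambda_jh_j(\cdot,\bar w_j).$$
By Step 1 and (E), Lemma 2.1 applies to the sets $M(\varphi_s)$. It gives affine functions $a_s\le\varphi_s$ with $\sum_sa_s=0$. Put $e_s=\varphi_s(\bar x)-a_s(\bar x)\ge0$. Then
$$\varphi_s(x)\ge a_s(x)=\varphi_s(\bar x)+\langle\nabla a_s,x-\bar x\rangle-e_s\quad\text{for all }x,$$
that is, $\nabla a_s\in\partial_{e_s}\varphi_s(\bar x)$.

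Rename the $e_s$ as $\alpha_i,\beta_i,\gamma_j$, with $\gamma_{m+1}=e_0$. The identity $\sum_s\nabla a_s=0$ gives (3.1). The identity $\sum_sa_s(\bar x)=0$ gives $E=\bar L(\bar x)$, and (3.3) follows from (b). □

The following converse needs no assumption on $K$. Case (ii) is [13, Theorem 3.8].

**Theorem 3.3.** *Let $\bar x\in F$ with all $\bar r_i\ge0$, and let (3.1) hold for some choice of the quantities in Theorem 3.2. Assume one of the following:*

*(i) $E\le\bar L(\bar x)$;*

*(ii) (3.3) holds, and $f_i(\bar x,\bar u_i)/g_i(\bar x,\bar v_i)=\hat f_i(\bar x)/\check g_i(\bar x)$ for all $i$.*

*Then $\bar L\ge0$ on $C$, and $\bar x$ is a robust weakly ε-efficient solution of UMFP.*

*Proof.* In case (ii),
$$f_i(\bar x,\bar u_i)-\bar r_ig_i(\bar x,\bar v_i)=\varepsilon_ig_i(\bar x,\bar v_i)\ge\varepsilon_i\check g_i(\bar x),$$
so (3.3) implies (i). In case (i), adding the subgradient inequalities given by (3.1) yields $\bar L(x)\ge\bar L(\bar x)-E\ge0$ for $x\in C$. On $F$ we therefore have $\psi\ge\psi_{\bar\theta}\ge\bar L\ge0$, and (a) applies. □

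Thus, when $K$ is closed and convex and all $\bar r_i\ge0$, conditions (3.1) and (i) together characterize robust weak ε-efficiency of $\bar x\in F$.

## 4. Robust ε-saddle point theorems

For fixed $\bar\mu$ and $\bar r$, the Lagrangian of UMFP is
$$L(x,\lambda,u,v,w)=\psi_{(\bar\mu,u,v)}(x)+\sum_{j=1}^m\lambda_jh_j(x,w_j),$$
so that $\bar L=L(\cdot,\bar\lambda,\bar u,\bar v,\bar w)$.

**Definition 4.1.** *Let $\eta\ge0$ and $\bar x\in C$. The point $(\bar x,\bar\lambda,\bar u,\bar v,\bar w)$ is a robust $\eta$-saddle point with respect to $(\bar\mu,\bar r)$ if*
$$L(\bar x,\lambda,u,v,w)-\eta\le\bar L(\bar x)\le\bar L(x)+\eta$$
*for all $x\in C$ and $(\lambda,u,v,w)\in\mathbb R^m_+\times\mathcal U\times\mathcal V\times\mathcal W$.*

**Theorem 4.2.** *Let $\bar x\in F$ with all $\bar r_i\ge0$, and suppose that $\bar L\ge0$ on $C$. Then $(\bar x,\bar\lambda,\bar u,\bar v,\bar w)$ is a robust $\varepsilon^*$-saddle point with respect to $(\bar\mu,\bar r)$.*

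*Proof.* By (b) and the feasibility of $\bar x$,
$$L(\bar x,\lambda,u,v,w)\le\varepsilon^*\le\bar L(x)+\varepsilon^*\qquad\text{for all }x\in C\text{ and all }(\lambda,u,v,w).$$
Taking $x=\bar x$ gives the first inequality of Definition 4.1. Taking $(\lambda,u,v,w)=(\bar\lambda,\bar u,\bar v,\bar w)$ gives the second. □

Theorem 4.2 applies to the multipliers produced by Theorem 3.2. It also applies to those in Theorem 3.3(ii), which recovers [13, Theorem 4.2].

Corollary 4.3 of [13] asserts in addition that the saddle point can be chosen with $(\bar u,\bar v)$ attaining the worst-case ratios at $\bar x$. We do not claim this, because it can fail.

**Example 4.3.** Let $n=l=m=1$, $C=\mathbb R$, $g\equiv1$, $h\equiv-1$, and
$$f(x,u)=x^2+2ux+1,\qquad u\in[-1,1].$$
The standing assumptions hold, $K=\{0\}\times\mathbb R_+$ is closed and convex, and $\hat f(x)=(|x|+1)^2$. For $\bar x=1$ and $\varepsilon=3$ we get $\bar r=1$ and $\varepsilon^*=3$. Since $\hat f\ge1$, the point $\bar x$ is robust weakly ε-efficient.

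Here $\bar L(x)=x^2+2\bar ux-\bar\lambda$. The conclusions of Theorems 3.2 and 4.2 hold with $\bar u=0$, $\bar\lambda=0$, $\alpha=1$, $\beta=0$ and $\gamma=0$. The only worst-case scenario at $\bar x$ is $\bar u=1$. For it, $\bar L(1)-\bar L(-1)=4>\varepsilon^*$, so no $\bar\lambda$ gives an $\varepsilon^*$-saddle point.

## 5. Conclusions

Under the hypotheses of [13], the necessary ε-optimality conditions follow from two applications of one separation lemma. The first produces a Lagrangian that is non-negative on $C$. The second splits this inequality into affine minorants, whose slopes are the ε-subgradients and whose gaps at $\bar x$ are the error terms. The same non-negativity gives the sufficiency and saddle point theorems.
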